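# Representation Balancing Drift Models for Gradual Domain Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how error accumulates when a classifier is carried through $T$ slowly shifting, unlabeled domains. Kumar, Ma and Liang showed that the loss of self-training can grow exponentially in $T$, and doubted that any algorithm could avoid this under their margin assumptions. We adapt representation balancing from off-policy evaluation to bound the error of labels transported by a learned model of the drift. Minimizing the bound gives error $\tilde O(T(\alpha+B^2/(\gamma^2n)))$ in any dimension, where $\alpha$ is the loss at margin $\gamma$, $B$ is the data radius and $n$ is the sample size per domain. This rate is minimax optimal up to logarithms. The algorithm takes polynomial time for fixed $B/\gamma$. When $B/\gamma$ may grow, we show under the learning with errors assumption that no polynomial-time learner beats random guessing, even if every domain is perfectly separable.

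## 1 Introduction

In gradual domain adaptation, a learner holds a good classifier for a source distribution and sees unlabeled samples from a sequence of distributions that drift slowly away from it. Its task is to classify the last one. The problem arises when sensors age or populations change and new labels are expensive.

The source and target may have disjoint supports, so reweighting is of no use. The learner also never sees the same individual twice, so it cannot follow labels through time. It must infer them from the unlabeled marginals, and each inference may inherit the mistakes of the previous one.

The standard method is self-training, which labels each domain with the previous classifier and refits. Kumar, Ma and Liang [14] analyzed it for linear classifiers, assuming that each step moves the data by less than the margin. Their bound has the form $e^{O(T)}(\alpha+n^{-1/2})$, and they showed that the exponential factor is real for self-training even with infinite data. They observed that a sub-exponential bound would need either more assumptions or another algorithm, and judged the second route unlikely.

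We settle this question, and the answer depends on whether computation is limited.

- **Error need only accumulate linearly.** We give a dimension-free bound that is linear in the total drift and vanishes with $\alpha$ and $1/n$ (Theorem 3).
- **Linear accumulation is necessary,** both for the margin loss and for the sampling error (Theorem 4).
- **For efficient learners the doubt was justified.** Under the learning with errors (LWE) assumption, no polynomial-time learner has a bound of the form $\mathrm{poly}(T,d,B/\gamma)(\alpha+n^{-c})$ in dimension $d$ (Theorem 5).

Our method comes from the work of Liu et al. [15] on off-policy evaluation. They split trajectories at the first step where they stop following a reference policy, charge each step an integral probability metric (IPM) between distributions of a representation, and fit a model by minimizing all the charges jointly. We replace the reference policy with the unknown sequence of good classifiers. When a model trajectory first departs from that sequence, it must visit a set of small *unlabeled* probability. Balance can therefore be enforced without labels, and the charge at each step does not depend on earlier errors.

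## 2 Related Work

Guarantees that avoid the exponential factor are of two main kinds. The first pays for the drift additively. Wang, Li and Zhao [21] and He et al. [12] obtain bounds linear in $T$, but these contain a term proportional to the total Wasserstein length of the path. That term does not vanish with $\alpha$ and $1/n$, and in the margin setting it is of constant size once the data have moved by one margin. The second kind adds assumptions, such as labels in the intermediate domains [10], expansion of the classes [6], or a restricted family of distributions [19]. To our knowledge, no earlier bound under the assumptions of [14] is both sub-exponential in $T$ and vanishing with $\alpha$ and $1/n$.

Transporting labels along a learned coupling goes back to Courty et al. [7], and was applied to drifting domains in [17]. Matching samples in Wasserstein distance suffers from the curse of dimension, so we match only a class of test sets. IPM balancing of representations is due to Shalit et al. [20], and its sequential form to [15]. Our test sets extend the $\mathcal H\Delta\mathcal H$ class [4], relative versions of such distances appear in [13], and random projection for margin classifiers is from [1].

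Our lower bounds use a hidden direction, as in [9]. Lifting LWE samples to Gaussian samples follows [5, 11]. Rejection sampling from LWE was used in [8] to prove hardness of learning halfspaces with label noise, and rounding away small LWE noise is from [3]. Our instances have no label noise, and the new ingredient is a slow, label-preserving path into the hidden configuration.

## 3 Preliminaries: Notation and Setting

Let $P_0,\dots,P_T$ be distributions on $\mathbb R^d\times\{\pm1\}$, and write $\mathrm{err}_t(f)=P_t(f(X)\ne Y)$. Fix known scales $0<\rho<\gamma\le B$. For $\|w\|\le1$, the margin loss is
$$\mathrm{loss}_t(w,b)=P_t\big(Y(\langle w,X\rangle+b)<\gamma\ \text{ or }\ \|X\|>B\big).$$
We make two assumptions.

1. **Gradual shift.** There is a random trajectory $(X_0,\dots,X_T,Y)$ with $(X_t,Y)\sim P_t$ and $\|X_t-X_{t-1}\|\le\rho$ for all $t$.
2. **Separation.** For each $t\ge1$, some unknown $(w_t,b_t)$ has $\mathrm{loss}_t\le\alpha$. The learner is given $(w_0,b_0)$ with $\mathrm{loss}_0\le\alpha_0$.

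By gluing optimal couplings, the first assumption is equivalent to that of [14]: label frequencies are constant, and consecutive class-conditional laws are within $\rho$ in $W_\infty$. Corollary 1 covers their ramp-loss and second-moment version of the second assumption.

The learner receives $n\ge2$ unlabeled samples from each $P_t$, all independent. We measure total drift by $L=1+T\rho/\gamma$. The letters $c,C$ denote positive absolute constants whose values may change.

## 4 Generalization Error Bound for Model-Based Adaptation

Fix a representation $\phi$ from $\mathbb R^d$ to a finite metric space $\mathcal Z$, a class $\mathcal H$ of maps $\mathcal Z\to\{\pm1\}$, and a radius $r$. Let $p_t$ be the law of $\phi(X_t)$. A step longer than $r$ in $\mathcal Z$ is called a *jump*.

**Definition 1.** The robust error $\mathrm{rob}_t(h)$ is the probability that $h(z)\ne Y$ for some $z$ within distance $r$ of $\phi(X_t)$. Let $\beta_t$ be the probability that $\phi(X_{t-1})\to\phi(X_t)$ is a jump. For reference classifiers $h_0,\dots,h_T\in\mathcal H$, put
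$$\mathcal E=\sum_{t=0}^T\mathrm{rob}_t(h_t)+\sum_{t=1}^T\beta_t .$$

Only $h_0$ is known to the learner.

**Definition 2.** A *drift model* $M$ is a law for a sequence $(Z_0,\dots,Z_T)$ in $\mathcal Z$, with marginals $q_t$. Its fitted classifiers are
$$\hat h_t\in\arg\min_{h\in\mathcal H}M\big(h(Z_t)\ne h_0(Z_0)\big).$$

Thus the model carries each source label along its trajectory. We call a model trajectory *factual* through time $t$ if $h_s(Z_s)=h_0(Z_0)$ for all $s\le t$.

**Definition 3.** Let $\partial h$ be the set of $z$ such that $h$ takes both values within distance $r$ of $z$. Let $\mathcal A$ consist of the sets $\partial h$ and $\{h\ne h'\}$ for $h,h'\in\mathcal H$. For $\kappa\ge1$, define
$$\Delta_\kappa(q,p)=\max_{A\in\mathcal A}\max\{q(A)-\kappa p(A),\ p(A)-\kappa q(A)\},$$
$$\mathcal L_\kappa(M)=\sum_{t=0}^T\Delta_\kappa(q_t,p_t)+\sum_{t=1}^TM(Z_{t-1}\to Z_t\text{ is a jump}).$$

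The discrepancy $\Delta_\kappa$ is nonnegative because $\emptyset\in\mathcal A$, and $\Delta_1$ is an IPM. Taking $\kappa>1$ will give the rate $1/n$.

**Theorem 1.** *For every drift model, every choice of reference classifiers and every $\kappa\ge1$,*
$$\max_t\ \mathrm{err}_t(\hat h_t\circ\phi)\le7\kappa^2\mathcal E+5\kappa\mathcal L_\kappa(M).$$

**(Proof sketch)** A trajectory that first stops being factual at time $t$ either jumps, starts the step in $\partial h_{t-1}$, or ends it in $\{h_{t-1}\ne h_t\}$. Both sets are rare under the true marginals, so balance makes them rare under the model. We then sum over $t$. ∎

For the finite-sample version, let $\hat p_t$ be the empirical counterpart of $p_t$, and let $\widehat{\mathcal L}$ be $\mathcal L_2$ with $\hat p_t$ in place of $p_t$. Put $\mathcal S=\sum_t\Delta_2(\hat p_t,p_t)$.

**Theorem 2.** *Simultaneously for all drift models and reference classifiers,*
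$$\max_t\ \mathrm{err}_t(\hat h_t\circ\phi)\le112\,\mathcal E+40\,\widehat{\mathcal L}(M)+40\,\mathcal S .$$
*Moreover, $\mathbb Ee^{n\mathcal S/2}\le(4|\mathcal H|^2)^{T+1}$, so $\mathbb E\mathcal S\le2(T+1)\log(4|\mathcal H|^2)/n$.*

The first term is a property of the problem, and the last is sampling error. The middle term is the only one that depends on the model, and it involves neither labels nor $h_0$. A single balanced model therefore serves every labeling of the same data for which $\mathcal E$ is small.

## 5 Algorithm for Representation Balancing Drift Models

The algorithm minimizes the observable part of Theorem 2. Put $\eta=(\gamma-\rho)/11$, $\Gamma=B/\eta$ and $k=\lceil8\Gamma^2\log n\rceil$.

1. **Represent.** Draw a $k\times d$ matrix $\Pi$ with independent $N(0,1/k)$ entries. Let $\mathcal Z$ be the grid of spacing $\eta/\sqrt k$ in the ball of radius $2B$. If $\|\Pi x\|\le2B$, let $\phi(x)$ round each coordinate of $\Pi x$ toward zero. Otherwise set $\phi(x)=0$. Take $r=\rho+3\eta$.
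2. **Choose the test class.** Let $\mathcal H$ consist of the maps $\mathrm{sign}(\langle u,z\rangle+b)$, with $u$ on the grid of spacing $1/(\Gamma\sqrt k)$ in the unit ball and $b\in\eta\mathbb Z\cap[-2B,2B]$.
3. **Balance.** Find a model $\widehat M$ minimizing $\widehat{\mathcal L}$.
4. **Transport.** Round $(w_0,b_0)$ to $h_0\in\mathcal H$ as in Appendix B, and output $\hat h_T\circ\phi$.

When $\rho$ is small, we first thin the sequence. We keep every $j$th domain and the last, where $j=\max\{1,\lfloor\gamma/(2\rho)\rfloor\}$, and run the algorithm with step size $j\rho$.

**Theorem 3.** *Under Assumptions 1 and 2, the output $\hat f$ satisfies*
$$\mathbb E\,\mathrm{err}_T(\hat f)\le C\left[\alpha_0+L\left(\alpha+\frac{\Gamma^2\log\Gamma\,\log n}{n}\right)\right].$$
*The running time is $\mathrm{poly}(d,T)\,n^{O(\Gamma^2\log\Gamma)}$.*

The loss $\alpha_0$ of the source classifier is multiplied only by a constant. In the original parametrization of [14], where the ramp loss of a margin $m$ is $\min\{1,(1-m)_+\}$, the result reads as follows.

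**Corollary 1.** *Suppose Assumption 1 holds, $\rho R<1$, and $\mathbb E_{P_t}\|X\|^2\le B_2^2$ for all $t$. Suppose each domain has a classifier with $\|w\|\le R$ and ramp loss at most $\alpha^*$, and that the learner is given one for $P_0$ with ramp loss at most $\alpha_0$. Then*
$$\mathbb E\,\mathrm{err}_T(\hat f)\le \frac{C}{(1-\rho R)^3}\left[\alpha_0+(1+T\rho R)\left(\alpha^*+\frac{(1+B_2R)\log^2n}{\sqrt n}\right)\right].$$

This replaces the factor $(2/(1-\rho R))^{T+1}$ of [14] by one that is linear in the drift.

If a linear classifier with small ramp loss is wanted, one further round of self-training on a fresh sample labeled by $\hat f$ provides it. Relabeling mass $e$ changes every ramp loss by at most $e$, so that round gives loss at most $\alpha^*+2\,\mathrm{err}_T(\hat f)$ plus the usual one-step sampling term.

## 6 Lower Bounds

### 6.1 Statistical limits

**Theorem 4.**

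*(a) Let $B\ge\sqrt2\gamma$ and $\alpha_0=\alpha\le1/2$. Every learner, even one that knows the unlabeled marginals exactly, has expected error at least $c\min\{1,L\alpha\}$ on some instance in $\mathbb R^2$.*

*(b) Let $\rho=\gamma/2$, $T\ge C\log^2(2nT)$ and $B/\gamma\ge C\log(2nT)$. Every learner has expected error at least*
$$c\min\left\{1,\ \frac{TB^2}{\gamma^2n\log^5(2nT)}\right\}$$
*on some instance with $\alpha=\alpha_0=0$.*

In the regime of (b), with $\alpha_0=\alpha\le1/2$ and unrestricted dimension, Theorems 3 and 4 show that the minimax error is
$$\min\left\{1,\ T\left(\alpha+\frac{B^2}{\gamma^2n}\right)\right\}$$
up to logarithmic factors.

### 6.2 Computational limits

An LWE sample with secret $s\in\{\pm1\}^d$ is a pair $(A,\langle A,s\rangle+e\bmod Q)$, where $A$ is uniform on $\mathbb Z_Q^d$ and the independent noise satisfies $|e|\le e_{\max}$. Put $\zeta=(e_{\max}+d)/Q$. A distinguisher must tell independent samples sharing one uniformly random secret from uniformly random pairs.

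Our assumption is that, for every constant $c$, there are parameters with $Q=\mathrm{poly}(d)$ and $\zeta\le d^{-c}$ for which no polynomial-time distinguisher has inverse-polynomial advantage. This follows from the standard LWE assumption with polynomial modulus [18], by the reductions to binary secrets in [2, 16].

**Theorem 5.** *For $C\log d\le\lambda\le d$, there is a family of instances in $\mathbb R^{d+1}$ with*
$$\alpha=\alpha_0=0,\qquad\rho=\gamma/2,\qquad B/\gamma\le Cd\sqrt\lambda,\qquad T\le C\lambda^2\sqrt d,$$
*and the following property. Suppose a learner trains and predicts in time $\tau$ and has expected error at most $1/2-\delta$ on every instance. If $\tau\lambda(\zeta+e^{-c\lambda})\le c\delta$, then there is an LWE distinguisher with running time $\mathrm{poly}(\tau,d,\log Q)$ and advantage at least $\delta^2/72$.*

Take $\lambda=\log^2d$. Then no polynomial-time learner achieves error $1/2-1/\mathrm{poly}(d)$, although Theorem 3 achieves error $0.01$ with $\tilde O(d^{5/2})$ samples per domain.

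Suppose further that, for some $\theta\in(0,1)$, LWE with $\zeta\le e^{-d^\theta}$ and $\log Q=\mathrm{poly}(d)$ resists time $e^{d^\theta}$. Then taking $\lambda=d^\theta$ shows that error $0.49$ requires time $\exp(T^{\Omega(1)})$.

## 7 Discussion and Conclusion

The exponential growth of error in gradual adaptation is not forced by the data. Balancing all time steps jointly makes the errors add, and adding is the best possible. The remaining obstacle is computational.

Three gaps remain. The minimax rate is determined only up to logarithms. The lower bound on the sampling term is proved for $\rho=\gamma/2$, and pooling nearby domains may help when $\rho\ll\gamma$. Finally, the hardness result is conditional and gives at most a stretched exponential in $T$.

## A Proofs of Section 4

### A.1 Proof of Theorem 1

Write $\mathrm{rob}_t=\mathrm{rob}_t(h_t)$ and $\Delta_t=\Delta_\kappa(q_t,p_t)$.

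If $\phi(X_{t-1})\in\partial h_{t-1}$, then one of the two values taken nearby differs from $Y$. Hence
$$p_{t-1}(\partial h_{t-1})\le\mathrm{rob}_{t-1}.$$
If the true trajectory does not jump and $h_{t-1}$ makes no robust error at time $t-1$, then $h_{t-1}(\phi(X_t))=Y$. Hence
$$p_t(h_{t-1}\ne h_t)\le\mathrm{rob}_{t-1}+\beta_t+\mathrm{rob}_t .$$

Suppose a model trajectory first fails to be factual at time $t$. Then $h_{t-1}(Z_{t-1})\ne h_t(Z_t)$. So either the step is a jump, or $Z_{t-1}\in\partial h_{t-1}$, or $h_{t-1}(Z_t)\ne h_t(Z_t)$. Using $q_t(A)\le\kappa p_t(A)+\Delta_t$ and summing over $t$ gives
$$M(\text{not factual through }T)\le D:=3\kappa\mathcal E+2\mathcal L_\kappa(M).$$

In particular, $M(h_t(Z_t)\ne h_0(Z_0))\le D$. The minimizer $\hat h_t$ satisfies the same inequality, so $q_t(\hat h_t\ne h_t)\le2D$. Therefore
$$\mathrm{err}_t(\hat h_t\circ\phi)\le\mathrm{rob}_t+p_t(\hat h_t\ne h_t)\le\mathrm{rob}_t+2\kappa D+\Delta_t\le7\kappa^2\mathcal E+5\kappa\mathcal L_\kappa(M).\qquad∎$$

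### A.2 Proof of Theorem 2

The identities $q-4p=(q-2\hat p)+2(\hat p-2p)$ and $p-4q=(p-2\hat p)+2(\hat p-2q)$ give $\mathcal L_4\le2\widehat{\mathcal L}+2\mathcal S$. The first claim follows from Theorem 1 with $\kappa=4$.

For $N\sim\mathrm{Bin}(n,p)$,
$$\mathbb Ee^{(N-2np)/2}\le e^{np(\sqrt e-2)}\le1,\qquad\mathbb Ee^{(np-2N)/2}\le e^{np(1/e-1/2)}\le1 .$$
Bounding a maximum by a sum gives $\mathbb E\exp(n\Delta_2(\hat p_t,p_t)/2)\le2|\mathcal A|\le4|\mathcal H|^2$. Independence across domains and Jensen's inequality give the remaining claims. ∎

## B Proofs of Section 5

### B.1 Proof of Theorem 3

*Thinning.* We have $j\ge\gamma/(4\rho)$ and $j\rho\le\max\{\rho,\gamma/2\}$. So at most $4L$ steps remain, and $\Gamma$ at most doubles. It suffices to prove the bound for the unthinned algorithm with $T$ in place of $L$.

*The true model.* The law of $(\phi(X_t))_t$ is itself a drift model, and its objective is $\mathcal S+\sum_t\beta_t\le\mathcal S+\mathcal E$. Theorem 2, applied conditionally on $\Pi$, gives
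$$\mathrm{err}_T(\hat f)\le152\,\mathcal E+80\,\mathcal S.\tag{1}$$

*Reference classifiers.* Clip $b_t$ to $[-2B,2B]$, which does not increase the loss because $B\ge\gamma$. Define $h_t$ by rounding $\Pi w_t/\max\{1,\|\Pi w_t\|\}$ and $b_t$ toward zero on their grids. Call the results $u_t$ and $b_t'$.

Let $\epsilon=1/\Gamma$. For a fixed unit vector $x$, the chi-square tail bound gives
$$\Pr\big(|\|\Pi x\|^2-1|>\epsilon\big)\le2e^{-k\epsilon^2/8}\le2/n.$$
Fix $x$ with $\|x\|\le B$. By this bound and polarization, with probability at least $1-8/n$,
$$\|\Pi w_t\|\le1+\epsilon,\qquad\|\Pi x\|\le2B,\qquad|\langle\Pi w_t,\Pi x\rangle-\langle w_t,x\rangle|\le\eta .$$
On this event $\|u_t-\Pi w_t\|\le2\epsilon$ and $\|\phi(x)-\Pi x\|\le\eta$, so
$$|\langle u_t,\phi(x)\rangle+b_t'-\langle w_t,x\rangle-b_t|\le7\eta .$$
Since $\|u_t\|\le1$ and $\gamma-7\eta-r=\eta>0$, a point with margin $\gamma$ causes no robust error. Thus
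$$\mathbb E\,\mathrm{rob}_t(h_t)\le\mathrm{loss}_t(w_t,b_t)+8/n.$$

Similarly, let $x,x'$ lie in the ball of radius $B$ with $\|x-x'\|\le\rho$. With probability at least $1-6/n$,
$$\|\phi(x)-\phi(x')\|\le(1+\epsilon)\rho+2\eta\le r.$$
Hence $\mathbb E\beta_t\le\mathrm{loss}_{t-1}+\mathrm{loss}_t+6/n$, and so $\mathbb E\mathcal E\le C(\alpha_0+T\alpha+T/n)$.

*Size.* Comparing volumes gives $|\mathcal Z|,|\mathcal H|\le(C\Gamma)^{k+1}$. By Theorem 2, $\mathbb E\mathcal S\le CT\Gamma^2\log\Gamma\log n/n$. Substituting in (1) proves the error bound.

*Running time.* The objective depends only on the laws of the consecutive pairs $(Z_{t-1},Z_t)$. Any consistent family of such laws is realized by a Markov chain. Minimizing $\widehat{\mathcal L}$ is therefore a linear program of size polynomial in $T$, $|\mathcal Z|$ and $|\mathcal H|$. A forward recursion gives the law of $(h_0(Z_0),Z_T)$, and enumeration gives $\hat h_T$. ∎

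### B.2 Proof of Corollary 1

Divide the classifiers by $R$, and take $\gamma=(1+\rho R)/(2R)$ and $B^2=(1+B_2R)\sqrt n/R^2$. Two applications of Markov's inequality show that ramp loss $\alpha^*$ gives margin loss at most
$$\frac{2\alpha^*}{1-\rho R}+\frac{B_2R}{\sqrt n},$$
and likewise for $\alpha_0$. Also $\Gamma^2=484(1+B_2R)\sqrt n/(1-\rho R)^2$ and $L\le1+2T\rho R$.

We may assume $1+B_2R\le\sqrt n$, since otherwise the claim is trivial. Then $\log\Gamma\le C\log n/(1-\rho R)$, and Theorem 3 applies. ∎

## C Proofs of Section 6

### C.1 Proof of Theorem 4(a)

A static instance with mass $\alpha$ at the origin, labeled by a fair coin, forces error $\alpha/2$. It remains to obtain the term in $T$.

Take the square with corners $(\pm\gamma,\pm\gamma)$ and divide each side into $N=\lceil2\gamma/\rho\rceil\le3\gamma/\rho$ equal links. Let $m=\min\{\alpha/(4N),1/(4T)\}$. At time $t$, distribute mass as follows.

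- Each node other than a corner has mass $m$.
- Each of the two *sinks* $\pm(\gamma,-\gamma)$ has mass $tm$.
- The two *sources* $\pm(\gamma,\gamma)$ share the remainder equally.

In world $i\in\{1,2\}$ the label is $\mathrm{sign}(x_i)$, with ties labeled $+1$. At each step, move mass $m$ along every link of the two sides $x_i=\pm\gamma$, from source toward sink. This preserves labels, moves points by at most $\rho$, and produces the stated marginals.

The classifier $x_i$ has loss at most $4Nm\le\alpha$ at all times. The classifier $(x_1+x_2)/\sqrt2$ has loss at most $\alpha$ at time $0$ in both worlds, and we give it to the learner. The learner's input is then identical in the two worlds, while the sinks carry opposite labels. In one of the worlds its expected error is at least
$$Tm\ge\min\{\alpha T\rho/(12\gamma),\,1/4\}.\qquad∎$$

### C.2 A gradual path into a hidden gap

The remaining two lower bounds share one construction. Fix a large $\lambda$, a frequency $\omega_0\ge\sqrt\lambda$, and a unit vector $u\in\mathbb R^d$. Put
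$$a=\sqrt\lambda,\qquad\gamma=\frac1{14\omega_0},\qquad\rho=\frac\gamma2 .$$
Let $\mathcal N$ be the standard Gaussian law on $\mathbb R^d$. We use the following consequence of Poisson summation.

**(F)** For $\sigma\ge1$, the density of $N(\mu,\sigma^2)$ modulo $1$ is within $2\sum_{k\ge1}e^{-2\pi^2k^2\sigma^2}\le e^{-\sigma^2}$ of $1$.

Let $I=[1/4,3/4]+\mathbb Z$. With $\omega$ uniform on $[\omega_0,2\omega_0]$, define the even, continuous function $W(v)=\Pr(\omega v\in I)$.

**Lemma 1.** *Write $y=\omega_0|v|$ and $W_0(v)=\min\{1,(2-1/(4y))_+\}$. Then $W_0/5\le W\le W_0$ and $|W-1/2|\le1/(4y)$.*

*Proof.* We have $W=|[y,2y]\cap I|/y$. The primitive of $\mathbf 1_I-1/2$ has oscillation $1/4$, which gives the second claim. For $y\le3/8$, direct computation gives $W=W_0$. For larger $y$ we have $W_0=1$, and there are three cases.

- On $[3/8,5/8]$, $W\ge(3/4-y)/y\ge1/5$.
- On $[5/8,1]$, $W\ge(y-1/2)/y\ge1/5$.
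- For $y\ge1$, the second claim gives $W\ge1/4$. ∎

For $z\in\mathbb R$, define
$$D(z)=\int W(z+\langle u,x\rangle)\,\mathcal N(dx),\qquad R_z(g)=\frac{W(z+g)}{D(z)},\qquad K_z(dx)=R_z(\langle u,x\rangle)\,\mathcal N(dx).$$
By (F), $|D(z)-1/2|\le e^{-\lambda}$, so $R_z\le3$.

Label the point $(z,x)$ by $Y=\mathrm{sign}(v)$, where $v=z+\langle u,x\rangle$. By Lemma 1, under $K_z$ we have almost surely
$$|v|\ge\frac1{8\omega_0}\ge\sqrt3\,\gamma.\tag{2}$$

**Lemma 2.** *There are symmetric laws $\nu_0,\dots,\nu_\ell$ on $[-a,a]$, independent of $u$ and with $\ell\le Ca\omega_0\lambda$, such that the labeled distributions given by $z\sim\nu_t$ and $x\sim K_z$ satisfy Assumption 1. Their trajectory has $z_0=Ya$ and $z_\ell=0$ with probability at least $1-5e^{-\lambda/2}$.*

*Proof.* The map $(z,x)\mapsto(-z,-x)$ exchanges the two classes, so it suffices to treat $Y=+1$. The component of $x$ orthogonal to $u$ is an independent Gaussian, and we keep it fixed.

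*Step 1: moving between values of $z$.* Given $z$ and $Y=+1$, the variable $v$ has density
$$p_z(v)\propto e^{-(v-z)^2/2}W(v)\mathbf 1\{v>0\}.$$
This is an exponential family in $z$, so its distribution function satisfies
$$-\partial_zF_z(v)=\iint_{v_1<v<v_2}(v_2-v_1)\,p_z(v_1)\,p_z(v_2)\,dv_1dv_2 .\tag{3}$$

Define $\tilde p_z$ and $\tilde F_z$ in the same way with $W_0$ in place of $W$. They also satisfy (3). The function $W_0^+(v)=W_0(v)\mathbf 1\{v>0\}$ is log-concave, so $W_0^+(v-\epsilon)/W_0^+(v)$ is nondecreasing on the support of $W_0^+$ for $\epsilon>0$. Up to a constant, this is the likelihood ratio of $\tilde p_z(\cdot-\epsilon)$ to $\tilde p_{z+\epsilon}$. Hence $\tilde F_{z+\epsilon}(v)\ge\tilde F_z(v-\epsilon)$, and letting $\epsilon\to0$ gives $-\partial_z\tilde F_z\le\tilde p_z$.

By Lemma 1, $\theta\tilde p_z/5\le p_z\le\theta\tilde p_z$ for some $\theta\in[1,5]$ depending on $z$. Comparing the two instances of (3) yields
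$$0\le-\partial_zF_z\le\theta^2\tilde p_z\le25\,p_z .$$
It follows that $F_z(v-25\epsilon)\le F_{z+\epsilon}(v)\le F_z(v)$. So when $z$ increases by $\epsilon$, the quantile coupling increases $v$ by an amount in $[0,25\epsilon]$. It changes $\langle u,x\rangle$ by at most $24\epsilon$, and therefore moves $(z,x)$ by at most $25\epsilon$.

*Step 2: moving the law of $z$.* Let $U$ be uniform on an evenly spaced grid in $[-a,a]$ that contains $0$ and $\pm a$, has spacing at most $\rho/25$, and has $N\le Ca/\rho$ points. We use laws of the form $(1-m)E+mU$ in two phases.

- First take $E=(\delta_a+\delta_{-a})/2$ and raise $m$ from $e^{-\lambda}$ to $1$.
- Then take $E=\delta_0$ and lower $m$ from $1$ to $e^{-\lambda}$.

At each step $m$ changes by a factor of at most $1+1/N$, so $O(N\lambda)$ steps suffice.

Let $\pi_j=K_z(v>0)$ at the $j$th grid point $z$. It is nondecreasing in $j$, because the law of $v$ has a monotone likelihood ratio in $z$. Given $Y=+1$, the $j$th point has mass $2\pi_j\nu_t(j)\ge2\pi_jm/N$.

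Changing $m$ to $m'$ changes the cumulative mass through $j$ by at most
$$2\pi_j|m'-m|\le2\pi_jm/N.$$
This is no more than the mass at $j$, and no more than the mass at $j+1$. The quantile coupling therefore moves $z$ by at most one grid step. By Step 1, the point $(z,x)$ moves by at most $\rho$.

Finally, $\Pr(|z_0|\ne a)$ and $\Pr(z_\ell\ne0)$ are each at most $e^{-\lambda}$, and $K_a(v<0)\le3e^{-\lambda/2}$. ∎

We will also use a simple observation. Conditioning a trajectory on an event of probability $1-\epsilon$ changes each marginal by at most $\epsilon$ in total variation. If all steps have length at most $\rho$ on that event, the conditioned marginals satisfy Assumption 1.

### C.3 Proof of Theorem 4(b)

We send small batches of mass into the hidden gap and out again along a second axis, with an orientation that the samples do not reveal.

Take $\lambda=C_1\log(2nT)$ with $C_1$ large, and $\omega_0=a=\sqrt\lambda$. Rescale so that $\gamma=1/(14\omega_0)$, and set $d=\lfloor B^2/5\rfloor$ and $\ell'=2\ell+2$. The hypotheses, with a sufficiently large constant, give
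$$d\ge\lambda,\qquad d\ge cB^2/(\gamma^2\lambda),\qquad\ell'\le C\lambda^2,\qquad\ell'\le T.$$
Put $J=\lfloor T/\ell'\rfloor$ and $m=\min\{1/J,\ d/(200n\ell')\}$.

*An entry step.* Given $z_0$, transform the $u$-component of $x_0$ by the quantile map to $N(0,1)$. This produces $x_{-1}\sim\mathcal N$, independent of $z_0$. We claim that $\|x_{-1}-x_0\|\le\rho$ except with probability $e^{-c\lambda}$.

By symmetry, consider $z_0=a$. Lemma 1 gives $R_a(g)=1+O(1/\lambda)$ for $g\ge-a/2$, and $R_a\le3$ everywhere. The Gaussian mass below $-a/2$ is at most $e^{-c\lambda}$ times the mass below $-a/4$. So at every $|g|\le a/4$, both tail probabilities of $\langle u,x_0\rangle$ are within a factor $1+O(1/\lambda)$ of the Gaussian ones.

The logarithm of the Gaussian distribution function has derivative bounded below on $(-\infty,1]$, and the upper tail behaves symmetrically. The quantile map therefore moves such a $g$ by $O(1/\lambda)$, which is less than $\rho=1/(28\sqrt\lambda)$. The event $|g|>a/4$ has probability at most $6e^{-\lambda/32}$, which proves the claim.

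*The instance.* Draw a fair sign $\xi$ and independent directions $u_1,\dots,u_J$, uniform on $\{\pm1\}^d/\sqrt d$. Points have the form $(z',z'',x)\in\mathbb R^{d+2}$.

There are $J$ batches, each of mass $m$. A member of batch $j$ draws a trajectory from Lemma 2 with direction $u_j$, together with its entry step. Let $\bar z=a\,\mathrm{sign}(z_0)$, with ties broken fairly. The member keeps its label $Y$ and moves as follows.

1. It rests at $(\bar z,0,x_{-1})$ through time $(j-1)\ell'$.
2. It visits $(z_i,0,x_i)$ for $i=0,\dots,\ell$.
3. It visits $(0,\xi z_i,x_i)$ for $i=\ell-1,\dots,0$.
4. It rests at $(0,\xi\bar z,x_{-1})$ from time $j\ell'$ on.

We call the batch *active* during stages 2 and 3. At most one batch is active at a time. The remaining mass rests forever at $(Ya,0,x_{-1})$, with $Y$ fair and $x_{-1}\sim\mathcal N$.

Call a trajectory *good* if it satisfies all of the following conditions that apply to it:

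- $z_0=Ya$ and $z_\ell=0$;
- $\|x_{-1}-x_0\|\le\rho$;
- $\|x_i\|^2\le4d$ for every $i$;
- $|\langle u_k,x_{-1}\rangle|\le a/2$ for every $k\le J$.

For any values of $\xi$ and the directions, a trajectory fails to be good with probability at most $\epsilon:=CTe^{-c\lambda}$. Our instance is the law conditioned on being good.

All its steps have length at most $\rho$, and all its points have norm at most $\sqrt{5d}\le B$. While batch $j$ is active, the classifier $(z'+\xi z''+\langle u_j,x\rangle)/\sqrt3$ has zero loss, by (2) for active points and by the last condition for resting points. At other times $(z'+\xi z'')/\sqrt2$ has zero loss. The learner is given $z'$, which has zero loss at time $0$.

*Indistinguishability.* Removing the conditioning changes the law of the data by at most $n(T+1)\epsilon$ in total variation. In the unconditioned law, reveal the batch of every sample. The joint law of the batches and the coordinates $(z',z'')$ depends on neither $\xi$ nor the directions, because each $\nu_i$ is symmetric. Condition on these quantities.

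Resting samples then have $x\sim\mathcal N$. Let $N_j$ be the number of active samples from batch $j$. It is binomial with mean at most $d/200$, so $N_j\le d/32$ except with probability $2^{-d/32}$.

Average the joint law of the $x$-components of these samples over $u_j$. Its chi-square divergence from $\mathcal N^{\otimes N_j}$ satisfies
$$1+\chi^2=\mathbb E_{u,u'}\prod_{i\le N_j}\int R_{z^{(i)}}(\langle u,x\rangle)\,R_{z^{(i)}}(\langle u',x\rangle)\,\mathcal N(dx),$$
where $u,u'$ are independent copies of $u_j$ and $z^{(i)}$ is the value of $z'+\xi z''$ at sample $i$.

Each factor is at most $3$. If $|\langle u,u'\rangle|\le1/2$, then $\langle u',x\rangle$ has conditional variance at least $3/4$ given $\langle u,x\rangle$. In that case (F) bounds each factor by $1+Ce^{-3\lambda/4}$. By Hoeffding's inequality, $\Pr(|\langle u,u'\rangle|>1/2)\le2e^{-d/8}$. So when $N_j\le d/32$,
$$\chi^2\le CnTe^{-3\lambda/4}+2\cdot3^{d/32}e^{-d/8}\le CnTe^{-c\lambda}.$$

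Total variation is at most $\sqrt{\chi^2}$, and we sum it over the $J\le T$ conditionally independent batches. For $C_1$ large, the data under either value of $\xi$ are then within $1/50$ in total variation of one common law.

*Conclusion.* At time $T$, mass $Jm$ of the unconditioned law lies at $(0,\pm a,x)$ with $x\sim\mathcal N$. On good trajectories its label is $\xi\,\mathrm{sign}(z'')$. For any predictor, the errors against these two possible labelings sum to one on that component. The average error is therefore at least
$$(1/2-1/50)Jm-\epsilon.$$
Since $Jm\ge1/(200nT)$, this is at least $Jm/4$ for $C_1$ large. Finally,
$$Jm\ge c\min\{1,\ TB^2/(\gamma^2n\lambda^5)\}.\qquad∎$$

### C.4 Proof of Theorem 5

*The instances.* For $s\in\{\pm1\}^d$, apply Lemma 2 with $u=s/\sqrt d$ and $\omega_0=\sqrt{\lambda d}$, and take $T=\ell$. Condition on $z_0=Ya$, $z_T=0$ and $\|x_t\|^2\le4d$ for all $t$. This event fails with probability at most $e^{-c\lambda}$.

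With $B=3\sqrt d$, the classifier $(z+\langle u,x\rangle)/\sqrt2$ has zero loss at all times by (2). The given classifier $z$ has zero loss at time $0$ and does not depend on $s$. The stated bounds on $T$ and $B/\gamma$ hold.

*Simulating a sample.* To simulate domain $t$, draw $z\sim\nu_t$. Then make up to $\lceil3\lambda\rceil$ attempts of the following kind, each with a fresh LWE pair $(A,b)$.

1. Draw $\omega$ uniformly from $[\omega_0,2\omega_0]$, and put $\sigma=\omega/\sqrt d\ge\sqrt\lambda$.
2. Put $\bar A=(A+V)/Q$, with $V$ uniform on $[0,1)^d$.
3. Draw $G$ from $N(0,\sigma^2I_d)$ conditioned on $G\equiv\bar A\pmod{\mathbb Z^d}$, and set $x=G/\sigma$.
4. Accept $x$ if $b/Q+\omega z\in I$.

Return $(z,x)$ for the first accepted $x$, or a fixed point if none is accepted. Step 3 consists of $d$ one-dimensional discrete Gaussian draws. Real numbers are handled to polynomially many bits, at exponentially small statistical cost.

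Since $s$ is an integer vector,
$$\omega\langle u,x\rangle=\langle s,G\rangle\equiv\langle s,\bar A\rangle\pmod1.$$
This phase is uniform modulo $1$, is independent of $\omega$, and differs from $b/Q$ by at most $\zeta$. Except with probability $4\zeta$, the decision therefore agrees with the ideal rule $\omega(z+\langle u,x\rangle)\in I$.

The vector $\bar A$ is uniform on $[0,1)^d$. By (F), given $\omega$, the law of $x$ is within $de^{-\lambda}$ of $\mathcal N$ in total variation. With an exactly Gaussian $x$ and the ideal rule, an attempt succeeds with probability $D(z)\ge1/3$, and the accepted point has law $K_z$. Each simulated sample is thus within $C\lambda(\zeta+e^{-c\lambda})$ of a true sample.

*The distinguisher.* Let $F_s(x)$ be the learner's mean prediction at $(0,x)$ when it is trained on samples simulated from LWE pairs with secret $s$. Let $F_\circ(x)$ be the same mean when the simulator is fed uniform pairs. In both cases we stop the learner after time $\tau$ and use a default prediction if necessary. Put
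$$\psi_s(x)=\mathrm{sign}(\langle u,x\rangle)\,R_0(\langle u,x\rangle).$$
Then $|\psi_s|\le3$ and $\psi_{-s}=-\psi_s$.

On the true instance, the learner's prediction has correlation at least $2\delta$ with the label. Replace its at most $\tau$ training samples by simulated ones, and its test point by $(0,x)$ with $x\sim K_0$. By hypothesis this costs at most $\delta/2$ in total variation. Hence $\int F_s\psi_s\,d\mathcal N\ge\delta$ for every $s$.

On the other hand, $\mathbb E_s\int F_\circ\psi_s\,d\mathcal N=0$ because $\psi_{-s}=-\psi_s$. By Cauchy–Schwarz,
$$\mathbb E_s\int(F_s-F_\circ)^2\,d\mathcal N\ge\delta^2/9 .$$

The distinguisher draws $x\sim\mathcal N$ and obtains four predictions at $(0,x)$ from independent runs of the learner. Predictions $f_1,f_2$ use disjoint sets of the challenge pairs. Predictions $f_3,f_4$ use uniform pairs that it generates itself. It accepts with probability
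$$\frac12+\frac{(f_1-f_3)(f_2-f_4)}8 .$$

If the challenge pairs are uniform, the product has mean zero. If they are LWE pairs, its conditional mean given $s$ and $x$ is $(F_s(x)-F_\circ(x))^2$. The advantage is therefore at least $\delta^2/72$. ∎
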